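# Optimal Approximation of Long-term Social Welfare in Recommender Systems: Single Recommendations and Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

Content providers leave a recommender system (RS) when their audience falls below a threshold, so maximizing long-term user welfare requires deciding which providers to sustain. Mladenov et al. (2020) cast this decision as a constrained matching problem and state a $1/e$-approximation. We determine the optimal factor, both for their problem and for its extension to slates of $K$ distinct providers. For single recommendations we give a deterministic $(1-1/e)$-approximation. For slates we give a randomized algorithm with factor $1-K^Ke^{-K}/K!-\varepsilon$. Both algorithms allow arbitrary nonnegative rewards and arbitrary thresholds, and neither ever violates the threshold of a provider it uses. For each $K$, exceeding $1-K^Ke^{-K}/K!$ by a constant is NP-hard. The slate result combines a variance-sensitive bound on rounding loss with an exchange argument for providers that need a large audience.

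## 1 Introduction

An RS affects which content will exist in the future. A provider that receives too little traffic withdraws, and the users who valued it are served worse from then on. Mladenov et al. (2020) model this effect by giving each provider a *viability threshold*. They show that the best long-run policy solves a static problem: select providers, and match queries to them so that every selected provider meets its threshold.

This problem is NP-hard. For additive utility, Theorem 1 of Mladenov et al. states a polynomial-time $1/e$-approximation, based on the submodularity of welfare in the set of selected providers. Huttenlocher et al. (2024) extend the constant-factor guarantee to *slates*, in which each user receives $K$ distinct providers. They too use submodular maximization, under a knapsack constraint. General guarantees for that problem cannot exceed $1-1/e$, whatever the slate size (Feige, 1998).

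In this work we show that the approximation threshold is

$$\gamma_K=1-\delta_K,\qquad \delta_K=\frac{K^Ke^{-K}}{K!}\sim\frac1{\sqrt{2\pi K}}.$$

For $K=1$ we attain it exactly, improving $1/e\approx0.368$ to $\gamma_1=1-1/e\approx0.632$. For slates we attain it up to any fixed $\varepsilon>0$. Every slate size thus admits a factor above $1-1/e$: for example, $\gamma_2\approx0.729$, $\gamma_4\approx0.805$ and $\gamma_{10}\approx0.875$. A reduction from multi-coverage shows that none of these constants can be improved.

## 2 Challenges for Greedy Provider Selection

We first state the matching problem, and then use two examples to show what an optimal algorithm must overcome.

### 2.1 A Formalization of Viable Matchings

There is a finite set of query types $j$, with volumes $d_j>0$ summing to $1$, and a set $\mathcal C$ of $m\ge K$ providers. Showing provider $c$ to type $j$ yields reward $r_{jc}\ge0$. Provider $c$ has threshold $\nu_c\in[0,1]$. All data are rational and encoded in binary.

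A *matching* is a matrix $x$ with entries in $[0,1]$ and row sums at most $K$. The *load* of $c$, its *value*, and the *welfare* are

$$\ell_c(x)=\sum_jd_jx_{jc},\qquad V_c(x)=\sum_jd_jr_{jc}x_{jc},\qquad V(x)=\sum_cV_c(x).$$

For $S\subseteq\mathcal C$ define

$$g(S)=\max\{V(x):\ x\text{ a matching},\ x_{jc}=0\ \ (c\notin S),\ \ \ell_c(x)\ge\nu_c\ \ (c\in S)\},\tag{1}$$

with $g(S)=-\infty$ if this linear program (LP) is infeasible. The *viable matching problem* asks for $\mathrm{OPT}=\max_Sg(S)$.

Requiring row sums of exactly $K$ changes nothing. If $|S|\ge K$ we can raise entries. Otherwise we enlarge $S$ to $K$ providers and show all of them to everyone. Each row is then a distribution over slates of $K$ distinct providers. With $n$ users of volume $1/n$ and thresholds in $\frac1n\mathbb Z$, LP (1) is a flow problem with an integral optimum, so our results also apply to deterministic slates.

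The additive-utility program of Mladenov et al. is the case $K=1$. A type is a query–time pair, its volume is its share of expected traffic, and the time weights $\alpha_t$ are absorbed into the rewards. The model of Huttenlocher et al. without user departures is the case of equal volumes and equal thresholds.

### 2.2 Suboptimality of Natural Approaches

Let $K=1$, with $n>2$ users of equal volume. Each user has a niche provider of threshold $1/n$, which gives her reward $1$ and gives others nothing. One further provider has threshold $1$ and gives everyone reward $2/n$. Greedy selection by welfare gain takes this provider first and can then add no other. It obtains $2/n$, while the optimum is $1$. Traffic must therefore be treated as a budget. Even among affordable sets, $g$ is not monotone, since a new provider can take users from better ones.

Slates raise a second difficulty. Suppose that $K-1$ selected providers have threshold $1$. They occupy every slate, and all other providers compete for a single slot. Independent rounding can then lose a fraction $1/e$ of the value of those other providers, far more than $\delta_K$. To reach $\gamma_K$, the providers with large thresholds must be valuable enough to pay for the congestion they cause.

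## 3 Approximating the Matching Optimization

We treat single recommendations, slates and hardness in turn. Complete proofs appear in Appendix A.

### 3.1 Single Recommendations: An Allowance Model

**Theorem 1.** *For $K=1$, a deterministic polynomial-time algorithm finds a viable matching of welfare at least $(1-1/e)\,\mathrm{OPT}$.*

The proof (Appendix A.1) changes the ground set. We select pairs $(c,a)$, where $a\ge\nu_c$ is an *allowance* of traffic that $c$ may use, and the pair costs $a$. The best welfare within the allowances is monotone as well as submodular. If the total cost is at most $1$, the unmatched traffic suffices to bring every selected provider to its threshold.

### 3.2 Slates: A Linear Programming Model

**Theorem 2.** *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a matching that is always viable and has expected welfare at least $(\gamma_K-\varepsilon)\,\mathrm{OPT}$. The slate size $K$ may be part of the input.*

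Large $K$ is handled by a direct rounding. For bounded $K$ (Appendix A.2), we enumerate the sets of *heavy* providers, those with large thresholds. We solve an LP for each set and round the remaining *light* providers in the best of these LPs.

The analysis has two ingredients. First, the rounding loss of a user is controlled by the variance of the number of providers offered to her. Second, deleting a heavy provider would free traffic that raises the value of the light providers in proportion to this same variance. The chosen LP is the best one, so each heavy provider is worth at least that increase. Together these facts give exactly the constant $\gamma_K$.

### 3.3 Limits of Approximation

**Theorem 3.** *For every fixed $K\ge1$ and $\varepsilon>0$, it is NP-hard to approximate the viable matching problem within $\gamma_K+\varepsilon$. This holds even with equal volumes, equal thresholds and rewards in $\{0,1\}$.*

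Hence Theorem 1 is optimal unless $\mathrm P=\mathrm{NP}$, and the constant in Theorem 2 is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The proof is in Appendix A.3.

### 3.4 An Extension to Capacities

Allowances also accommodate upper bounds on load. In the *generalized assignment problem with minimum quantities and unit sizes*, each of $n$ items may be placed in at most one bin, for a nonnegative profit that depends on the item and the bin. Each bin must either stay empty or hold a number of items between its minimum quantity and its capacity. Bender et al. (2013) give a randomized algorithm with factor $1/3.93$.

**Corollary 4.** *This problem has a deterministic polynomial-time $(1-1/e)$-approximation.*

## 4 Related Work

The model is due to Mladenov et al. (2020), and the closest later work is that of Huttenlocher et al. (2024). Besides their guarantee for slates, the latter prove that constant-factor approximation is NP-hard when users can also depart. Ben-Porat and Torkan (2023) study learning under exposure thresholds, with a constant number of providers.

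Lower quotas also appear in assignment problems. Bender et al. (2013) use randomized rounding for the problem of Section 3.4. Arulselvan et al. (2018) show that matching with lower quotas has no constant-factor approximation, unless $\mathrm P=\mathrm{NP}$, when some pairs are forbidden.

Theorem 1 builds on two known results: the submodularity of transportation values in the set of suppliers (see Nemhauser et al., 1978) and the knapsack algorithm of Sviridenko (2004). Skowron et al. (2013) use the submodularity of partial assignments to obtain $1-1/e$ for Monroe's voting rule, where the number of representatives and their loads are prescribed. Our allowances adapt this idea to loads that the algorithm must choose.

The constant $\gamma_K$ is the correlation gap of the uniform matroid of rank $K$ (Yan, 2011). It is also the approximation threshold of multi-coverage (Barman et al., 2020; 2021), from which Theorem 3 inherits its hardness. In multi-coverage, surplus coverage is simply ignored. Here an impression that does not fit in one slate may have to be placed in another, and this is the difficulty that Theorem 2 resolves. Our rounding follows the pattern of enumeration, sampling and discarding used by Kulik et al. (2009). Our variance bound uses the extremal argument of Hoeffding (1956) and de Moivre's formula for the binomial mean deviation (see Diaconis and Zabell, 1991).

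## 5 Conclusion

We have determined how well long-term welfare can be approximated under viability thresholds, for additive utility and every slate size. The running times are polynomials of high degree, and we make no empirical claims. It remains open whether $\gamma_K$ can be attained exactly, or deterministically, for $K\ge2$. Our results also do not cover position-dependent discounts within a slate of distinct providers, or engagement weights that depend on the provider.

## A Algorithms and Proofs

We write $x_j(A)=\sum_{c\in A}x_{jc}$, and use the same notation for sums of other quantities over sets. Let $\Lambda=\max_c\sum_jd_jr_{jc}$. Showing a single provider to everyone is viable, so

$$\Lambda\le\mathrm{OPT}\le m\Lambda.$$

We assume $\Lambda>0$, since the problem is otherwise trivial.

### A.1 Allowances and Theorem 1

We use the following result of Sviridenko (2004). A monotone submodular function $f$ with $f(\emptyset)=0$ can be maximized under one knapsack constraint within a factor $1-1/e$, deterministically and with polynomially many evaluations of $f$.

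**The ground set.** Put $\eta=1/(6m)$ and $\tau=\eta\min_jd_j/m$. An *offer* is a pair $(c,a)$ with $a=\max\{\nu_c,(1-\eta)^i\}$, where $i\ge0$ is an integer and $(1-\eta)^i\ge(1-\eta)\tau$. Its cost is $a$. The number of offers and their encoding lengths are polynomial.

For a set $I$ of offers, let $a_c(I)$ be the total cost of its offers to $c$. Define

$$f(I)=\max\{V(P):\ P\text{ a matching},\ \ell_c(P)\le a_c(I)\text{ for all }c\}.$$

This function is monotone, vanishes on $\emptyset$, and is computed by an LP.

**Submodularity.** By LP duality,

$$f(I)=\min_{p\ge0}\Big[\sum_jd_jp_j+\sum_ca_c(I)\psi_c(p)\Big],\qquad\psi_c(p)=\max_j(r_{jc}-p_j)^+.$$

Let $p,p'$ be optimal for $I,I'$. Use their coordinatewise maximum $p\vee p'$ for $I\cup I'$ and their minimum $p\wedge p'$ for $I\cap I'$. The total of the two price terms is unchanged.

Fix $c$, and suppose by symmetry that $\psi=\psi_c(p)\ge\psi'=\psi_c(p')$. Then $\psi_c(p\vee p')\le\psi'$ and $\psi_c(p\wedge p')=\psi$. Also

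$$a_c(I\cup I')+a_c(I\cap I')\le a_c(I)+a_c(I'),\qquad a_c(I\cap I')\le a_c(I).\tag{2}$$

Multiplying these inequalities by $\psi'$ and $\psi-\psi'$ respectively, and adding, gives

$$a_c(I\cup I')\psi'+a_c(I\cap I')\psi\le a_c(I)\psi+a_c(I')\psi'.$$

Summing over $c$ proves $f(I\cup I')+f(I\cap I')\le f(I)+f(I')$.

**From offers to a viable matching.** Let $I$ have cost at most $1$, let $S$ be its providers, and let $P$ attain $f(I)$. Then

$$\sum_{c\in S}\max\{\nu_c,\ell_c(P)\}\le\sum_ca_c(I)\le1.$$

So the total deficit $\sum_{c\in S}(\nu_c-\ell_c(P))^+$ is at most the unmatched volume $1-\sum_c\ell_c(P)$. We assign unmatched volume to the deficits arbitrarily. Since $K=1$, the row constraints keep all entries at most $1$. Thus $g(S)\ge f(I)$.

**From the optimum to offers.** Take an optimal matching and delete the providers with load below $\tau$. This loses at most $m\tau\max_{j,c}r_{jc}\le\eta\Lambda\le\eta\,\mathrm{OPT}$. Every remaining provider, of load $\ell$, has an offer with $(1-\eta)\ell\le a\le\ell$. Scaling the matching by $1-\eta$ shows that these offers form a set $I^*$ with cost at most $1$, with $|I^*|\le m$, and with

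$$f(I^*)\ge(1-\eta)^2\,\mathrm{OPT}\ge\Big(1-\frac1{3m}\Big)\mathrm{OPT}.$$

**The algorithm.** For each offer $o$, run Sviridenko's algorithm on $f(\cdot\cup\{o\})-f(\{o\})$ with budget $1-\mathrm{cost}(o)$, and add $o$ to its output. Keep the best set. By submodularity, some $o\in I^*$ has $f(\{o\})\ge f(I^*)/m$. For this offer the result has value at least

$$f(\{o\})+\Big(1-\frac1e\Big)\big(f(I^*)-f(\{o\})\big)\ge\Big(1-\frac1e+\frac1{em}\Big)\Big(1-\frac1{3m}\Big)\mathrm{OPT}.$$

The product of the two factors is at least $1-\frac1e+\frac1{em}-\frac1{3m}>1-\frac1e$. This proves Theorem 1. ∎

**Proof of Corollary 4.** Give each item volume $1$ and use budget $n$. Take all offers $(c,a)$ with $a\le n$ an integer between the minimum quantity and the capacity of bin $c$. Truncate $a_c(I)$ at that capacity. Inequalities (2) still hold, so $f$ is monotone submodular. An optimal packing is represented exactly by offers. The LP defining $f(I)$ has an integral optimum, and filling bins up to their minimum quantities with unused items respects the capacities. One run of Sviridenko's algorithm therefore suffices. ∎

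### A.2 Randomized Rounding and Theorem 2

#### A.2.1 Preliminaries

Assume that $1/\varepsilon$ is an integer and at least $10$. We prove the factor $\gamma_K-7\varepsilon$, and the theorem follows by rescaling $\varepsilon$. The case $K\ge4\varepsilon^{-6}$ is treated in Appendix A.2.4. Until then $K<4\varepsilon^{-6}$, so

$$M=2K/\varepsilon+1\qquad\text{and}\qquad Q=(M/\varepsilon+1)^M$$

are bounded by constants.

Call $c$ *heavy* if $\nu_c>\varepsilon$ and *light* otherwise. Let $L$ be the set of light providers. For a set $B$ of heavy providers, a set $G\subseteq L$ and a number $U>0$, the program $\mathrm{LP}(B,G,U)$ maximizes $V(x)$ over matchings $x$ supported on $B\cup L$ and vectors $y\in\mathbb R_{\ge0}^L$, subject to

$$
\begin{aligned}
&\ell_b(x)\ge\nu_b\quad(b\in B), &&x_{jc}\le y_c\quad(c\in L,\ \text{all }j),\\
&y_c\ge1\quad(c\in G), &&V_c(x)\le Uy_c\quad(c\in L\setminus G),
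\end{aligned}
$$

$$\sum_{b\in B}\ell_b(x)+\sum_{c\in L}\max\{\nu_cy_c,\ell_c(x)\}\le K.\tag{3}$$

We allow $y_c>1$, which the exchange argument will need.

**Algorithm 1.** For each $U=\varepsilon^32^i\Lambda/Q$ with integer $0\le i\le\log_2m$, and each $G\subseteq L$ with $|G|\le2Q/\varepsilon^3$, do the following.

1. Among heavy sets $B$ with $|B|\le K/\varepsilon$, choose one maximizing the value of $\mathrm{LP}(B,G,U)$. Skip the iteration if all are infeasible. Let $(x,y)$ be an optimal solution, and write $W=V(x)$ and $\ell_c=\ell_c(x)$.
2. For $c\in L$, set $p_c=1$ if $y_c\ge1$ or $\ell_c\ge\nu_c$. Otherwise set $p_c=\max\{y_c,\ell_c/\nu_c\}$. Let $L'=\{c\in L:p_c<1\}$ and $C=\sum_{c\in L'}p_c\nu_c$.
3. Sample $T\subseteq L$ by including each $c$ independently with probability $p_c$.
4. Form $T'$ from $T$ by deleting every $c\in L'$ with $\nu_c>\varepsilon^3C$, and deleting every other $c\in L'$ independently with probability $\varepsilon$.
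5. Solve LP (1) for $S=B\cup T'$.

Return the best viable matching found, or a single provider if none was found.

The running time is polynomial for fixed $\varepsilon$, and the output is always viable.

#### A.2.2 Proof of Theorem 2 for Bounded Slates

Let $x^*$ be an optimal matching, with provider set $S^*$. Choose $i$ with $\mathrm{OPT}/2<2^i\Lambda\le\mathrm{OPT}$, and let $G=\{c\in L:V_c(x^*)>U\}$. Then $|G|\le2Q/\varepsilon^3$, and we analyze this iteration.

The set $S^*$ has at most $K/\varepsilon$ heavy providers. The matching $x^*$, with $y$ the indicator of $S^*\cap L$, is feasible for the LP of that heavy set. Hence the set $B$ chosen in Step 1 satisfies

$$W\ge\mathrm{OPT},\qquad U\le\varepsilon^3W/Q.\tag{4}$$

For $c\in L$ put $z_{jc}=x_{jc}/p_c\in[0,1]$, with $z_{jc}=0$ if $p_c=0$, and put $u_c=\sum_jd_jr_{jc}z_{jc}$. No provider in $L'$ lies in $G$. The LP constraints and the definition of $p$ therefore give

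$$\sum_{c\in L}p_cu_c\le W,\qquad\text{and}\qquad u_c\le U,\quad\sum_jd_jz_{jc}\le\nu_c\quad(c\in L'),\tag{5}$$

$$\ell(B)+\sum_{c\in L\setminus L'}\max\{\nu_c,\ell_c\}+C\le K.\tag{6}$$

Let $\mathcal P(T)$ be the set of matchings $P$ supported on $B\cup T$ with $P_{jc}\le z_{jc}$ for $c\in T$. For $\mu\in\mathbb R^B$ define

$$
\begin{aligned}
H(T)&=\max\{V(P):P\in\mathcal P(T),\ \ell_b(P)=\ell_b\text{ for all }b\in B\},\\
\Phi(T,\mu)&=\max_{P\in\mathcal P(T)}\Big[V(P)+\sum_{b\in B}\mu_b\big(\ell_b(P)-\ell_b\big)\Big].
\end{aligned}
$$

In $H(T)$, heavy providers keep their loads but may change their audiences. This LP is feasible, as the restriction of $x$ to $B$ shows. By duality, $H(T)=\min_\mu\Phi(T,\mu)$.

We need three lemmas, which are proved in Appendix A.2.3.

**Lemma 1.** *For every fixed $\mu\in\mathbb R^B$, $\ \mathbb E\,\Phi(T,\mu)\ge\gamma_KW$.*

**Lemma 2.** *With probability at least $1-\varepsilon$, $\ H(T)\ge(\gamma_K-2\varepsilon)W$.*

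**Lemma 3.** *Let $P$ be a matching supported on $S$ with $\sum_{c\in S}\max\{\nu_c,\ell_c(P)\}\le K$. If $\ell_c(P)\ge\nu_c$ for every heavy $c\in S$, then $g(S)\ge(1-\varepsilon)V(P)$.*

The sum $\nu(T'\cap L')$ has mean at most $(1-\varepsilon)C$ and variance at most $\varepsilon^3C^2$. By Chebyshev's inequality, it is at most $C$ with probability at least $1-\varepsilon$. If $C=0$, this holds surely.

On this event, take $P$ attaining $H(T)$ and set its columns in $T\setminus T'$ to zero. By (5) and (6), Lemma 3 applies with $S=B\cup T'$, and gives

$$g(B\cup T')\ge(1-\varepsilon)\big(H(T)-u(T\setminus T')\big).$$

The providers $c\in L'$ with $\nu_c>\varepsilon^3C$ have $\sum p_c\le\varepsilon^{-3}$. By (4), (5) and $Q\ge1/\varepsilon$,

$$\mathbb E\,u(T\setminus T')\le U/\varepsilon^3+\varepsilon W\le2\varepsilon W.$$

The event above and that of Lemma 2 hold together with probability at least $1-2\varepsilon$. The expected welfare is thus at least

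$$(1-\varepsilon)\big[(1-2\varepsilon)(\gamma_K-2\varepsilon)-2\varepsilon\big]W\ge(\gamma_K-7\varepsilon)\,\mathrm{OPT}.\qquad∎$$

#### A.2.3 Proofs of the Lemmas

The proof of Lemma 1 uses the following refinement of the correlation gap. Put $\beta_k=\sqrt k\,\delta_k$. This sequence is increasing, since $\beta_{k+1}/\beta_k=(1+1/k)^{k+1/2}/e>1$.

**Lemma 4.** *Let $N$ be a finite sum of independent Bernoulli variables, with mean $s>0$ and variance $v$. For every integer $k\ge1$,*

$$\mathbb E\min\{N,k\}\ge\min\{s,k\}\Big(1-\delta_k\sqrt{v/s}\Big).$$

**Proof.** Since $\sqrt{v/s}=\inf_{\theta>0}\frac12\big(\theta+\frac v{\theta s}\big)$, the claim is equivalent to

$$\mathbb E\min\{N,k\}+\frac{\delta_k\min\{s,k\}}2\Big(\theta+\frac v{\theta s}\Big)\ge\min\{s,k\}\qquad\text{for all }\theta>0.$$

Fix $s$, $\theta$ and the number of summands. Among the parameter vectors minimizing the left side, take one with the most coordinates in $\{0,1\}$.

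Suppose two parameters $q_1\ne q_2$ lie in $(0,1)$. With $q_1+q_2$ and all other parameters fixed, the left side is affine in $q_1q_2$. This product lies in the interior of its range, so the affine function is constant. We can then move one of the two parameters to $0$ or $1$, a contradiction. It therefore suffices to prove the lemma for $N=i+\mathrm{Bin}(n,q)$ with an integer $i\ge0$.

If $i\ge k$ or $i+n\le k$, then $\mathbb E\min\{N,k\}=\min\{s,k\}$. Otherwise let $a=k-i\in[1,n-1]$ and $q^*=a/n$. Regard $s$ and $v$ as functions of $q$, and set

$$\Gamma(q)=\min\{s,k\}-\mathbb E\min\{N,k\},\qquad\Delta(q)=\delta_k\min\{s,k\}\sqrt{v/s}.$$

We must show that $\Gamma\le\Delta$.

At $q^*$ we have $s=k$ and $v=a(n-a)/n$. For $X\sim\mathrm{Bin}(n,q^*)$, de Moivre's formula reads $\mathbb E(X-a)^+=v\Pr[X=a]$. Hence

$$\Gamma(q^*)=v\,\frac{\delta_a\delta_{n-a}}{\delta_n}=\sqrt v\,\frac{\beta_a\beta_{n-a}}{\beta_n}\le\beta_k\sqrt v=\Delta(q^*).$$

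The function $q\mapsto\mathbb E\min\{N,k\}$ is a Bernstein polynomial of a concave function, and so is concave. Thus $\Gamma$ is convex on $[0,q^*]$ and on $[q^*,1]$. It vanishes at $0$ and at $1$.

On $[0,q^*]$, the function $\Delta=\delta_k\sqrt{sv}$ is concave, because $\sqrt{sv}$ is a geometric mean of nonnegative concave functions. The inequality there follows from the two endpoints.

On $[q^*,1]$ we have $v/s=(1-q)\frac{nq}{i+nq}$, and the last fraction is nondecreasing. Therefore

$$\Gamma(q)\le\frac{1-q}{1-q^*}\,\Gamma(q^*)\le\sqrt{\frac{1-q}{1-q^*}}\;\Delta(q^*)\le\Delta(q).\qquad∎$$

**Proof of Lemma 1.**

*First part: exchanging a heavy provider.* Define

$$\sigma=\max\{1,K-\ell(B)\},\qquad\sigma_j=\max\{1,K-x_j(B)\},$$

$$\phi_{jb}=\min\Big\{\frac{\ell_b}\sigma,\frac{x_{jb}}{\sigma_j}\Big\},\qquad F_j=\sum_{b\in B}\phi_{jb},\qquad w_j=\sum_{c\in L}r_{jc}x_{jc}(1-x_{jc}).$$

Fix $b\in B$. Set its column to zero, keep the other heavy columns, and for $c\in L$ put

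$$x'_{jc}=x_{jc}+\phi_{jb}x_{jc}(1-x_{jc}),\qquad y'_c=(1+\ell_b/\sigma)y_c.$$

We check that this is feasible for $\mathrm{LP}(B\setminus\{b\},G,U)$.

- Entries stay in $[0,1]$, because $\phi_{jb}\le1$.
- The light part of row $j$ grows by at most $\phi_{jb}\sigma_j\le x_{jb}$, which is the amount removed from that row.
- We have $x'_{jc}\le(1+\ell_b/\sigma)x_{jc}$ and $y'\ge y$, so the constraints on individual light providers still hold.
- The light sum in (3) was at most $\sigma$. It therefore grows by at most $\ell_b$, which is the load removed.

By the choice of $B$ in Step 1, $V(x')\le W$. That is, $\sum_jd_j\phi_{jb}w_j\le V_b(x)$. Sum this over $b$ and add the inequality $\sum_jd_jw_j\le\sum_{c\in L}V_c(x)$. We obtain

$$\sum_jd_j(1+F_j)w_j\le W.\tag{7}$$

*Second part: decomposition into levels.* Put $\mu_c=0$ for $c\in L$. For $t\ge0$ define

$$R=\{b\in B:\mu_b>t\},\qquad A_j=\{c\in B\cup L:\mu_c\le t<r_{jc}+\mu_c\},$$

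$$s_j=x_j(A_j),\qquad v_j=\sum_{c\in A_j\cap L}x_{jc}(1-x_{jc}).$$

All four depend on $t$, and

$$\int_0^\infty\sum_jd_js_j\,dt\le W,\qquad\int_0^\infty v_j\,dt=w_j.\tag{8}$$

The providers with $r_{jc}+\mu_c>t$ form the disjoint union $R\cup A_j$. The maximum defining $\Phi$ is attained by filling each row greedily, using the positive values $r_{jc}+\mu_c$ in decreasing order. Hence

$$\Phi(T,\mu)+\sum_b\mu_b\ell_b=\int_0^\infty\sum_jd_j\min\{K,|R|+Z_j\}\,dt,\qquad Z_j=|A_j\cap B|+z_j(A_j\cap T).$$

On the other hand,

$$W+\sum_b\mu_b\ell_b=\sum_{j,c}d_jx_{jc}(r_{jc}+\mu_c)\le\int_0^\infty\sum_jd_j\big(x_j(R)+s_j\big)\,dt.$$

It follows that

$$W-\mathbb E\,\Phi(T,\mu)\le\int_0^\infty\sum_jd_jD_j\,dt,\qquad D_j=x_j(R)+s_j-\mathbb E\min\{K,|R|+Z_j\}.$$

We will show that at every level $t$,

$$\sum_jd_jD_j\le\frac{\delta_K}2\sum_jd_j\big(s_j+(1+F_j)v_j\big).\tag{9}$$

Integrating (9) and using (7) and (8) gives $W-\mathbb E\,\Phi(T,\mu)\le\delta_KW$, which is the lemma.

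*Third part: proof of (9).* If $|R|\ge K$, then every $D_j\le0$ and (9) holds. Otherwise put

$$k=K-|R|\ge1,\qquad\kappa_j=K-x_j(R),\qquad\kappa=\sum_jd_j\kappa_j=K-\ell(R).$$

Both $\kappa_j$ and $\kappa$ lie in $[k,K]$, and $v_j\le s_j\le\kappa_j$.

We first bound $F_j$. Let $\kappa^-=\min\{\kappa,\kappa_j\}$ and $\kappa^+=\max\{\kappa,\kappa_j\}$. Since $\sigma\le\kappa$ and $\sigma_j\le\kappa_j$,

$$\phi_{jb}\ge\frac{\min\{\ell_b,x_{jb}\}}{\kappa^+}\ge\frac{\ell_b+x_{jb}-1}{\kappa^+}.$$

Summing over $b\in R$ gives $F_j\ge(K+k-\kappa-\kappa_j)/\kappa^+$. Hence

$$1+F_j\ge\frac{K+k-\kappa^-}{\kappa^+}\ge\frac{kK}{\kappa\kappa_j},\tag{10}$$

where the last step is equivalent to $(K-\kappa^-)(\kappa^--k)\ge0$.

We next bound $D_j=k-\kappa_j+s_j-\mathbb E\min\{k,Z_j\}$. In $Z_j$, replace each coefficient $z_{jc}$ by an independent Bernoulli variable of that mean. By Jensen's inequality, this does not increase $\mathbb E\min\{k,Z_j\}$. The result is a Bernoulli sum with mean at least $s_j$ and variance $v_j$, the heavy providers being summands of parameter $1$.

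The bound of Lemma 4 is nondecreasing in $s$ for $s\ge v$, and $\min\{s_j,k\}\ge ks_j/\kappa_j$. Therefore

$$\mathbb E\min\{k,Z_j\}\ge\frac k{\kappa_j}\big(s_j-\delta_k\sqrt{s_jv_j}\big).$$

This also holds when $s_j=0$. Since $\beta_k\le\beta_K$, we have $k\delta_k\le\delta_K\sqrt{kK}$. The inequality of arithmetic and geometric means now gives

$$
\begin{aligned}
D_j&\le-(\kappa_j-k)\Big(1-\frac{s_j}{\kappa_j}\Big)+\frac{\delta_K\sqrt{kKs_jv_j}}{\kappa_j}\\
&\le-(\kappa_j-k)\Big(1-\frac{s_j}{\kappa_j}\Big)+\frac{\delta_K}2\Big(\frac{\kappa s_j}{\kappa_j}+\frac{kK}{\kappa\kappa_j}v_j\Big).
\end{aligned}
$$

Substitute the identity

$$\frac{\kappa s_j}{\kappa_j}=s_j+(\kappa-\kappa_j)+(\kappa_j-\kappa)\Big(1-\frac{s_j}{\kappa_j}\Big).$$

The total coefficient of $1-s_j/\kappa_j\ge0$ is then $\frac{\delta_K}2(\kappa_j-\kappa)-(\kappa_j-k)$, which is at most $0$ because $\kappa,\kappa_j\ge k$. Dropping this term and applying (10) yields

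$$D_j\le\frac{\delta_K}2\big(s_j+(1+F_j)v_j+\kappa-\kappa_j\big).$$

Finally $\sum_jd_j(\kappa-\kappa_j)=0$, so averaging over $j$ proves (9). ∎

**Proof of Lemma 2.** The minimizing multiplier depends on $T$, so we first reduce to at most $Q$ fixed multipliers.

Write $\bar\ell=(\ell_b)_{b\in B}$ and $\Pi=\{a\in[0,1]^B:a(B)\le K\}$. The polytope $\Pi$ is described by at most $M$ affine inequalities $\omega_i(a)\ge0$. It contains the heavy load vector of every matching.

Call $T$ *deficient* if $H(T)<W$. For such a set, choose $\mu$ with $\Phi(T,\mu)=H(T)$, and let $\rho=\max_{a\in\Pi}\mu\cdot(a-\bar\ell)$. For any $a\in\Pi$, the matching with $P_{jb}=a_b$ and no light entries belongs to $\mathcal P(T)$. Hence $\rho\le\Phi(T,\mu)<W$.

By LP duality there are $\theta_i\ge0$ such that $\mu\cdot(a-\bar\ell)+\sum_i\theta_i\omega_i(a)=\rho$ identically in $a$. Taking $a=\bar\ell$ shows that

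$$\sum_i\theta_i\omega_i(\bar\ell)<W,\qquad\mu\cdot(a-\bar\ell)=\sum_i\theta_i\big(\omega_i(\bar\ell)-\omega_i(a)\big).$$

Fix such a vector $\theta$ for each of the finitely many deficient sets, and increase it to $\theta'$ as follows.

- If $\omega_i(\bar\ell)>0$, round $\theta_i\omega_i(\bar\ell)$ up to a multiple of $\varepsilon W/M$.
- If $\omega_i(\bar\ell)=0$, let $\theta'_i$ be the maximum of $\theta_i$ over all deficient sets.

Define $\mu'$ by $\mu'\cdot(a-\bar\ell)=\sum_i\theta'_i(\omega_i(\bar\ell)-\omega_i(a))$. On $\Pi$, this function exceeds $\mu\cdot(a-\bar\ell)$ by at most $\varepsilon W$. Thus $\Phi(T,\mu')\le H(T)+\varepsilon W$. Each $\theta'_i$ takes at most $M/\varepsilon+1$ values, so all the vectors $\mu'$ lie in a fixed set $\mathcal N$ of size at most $Q$.

Now fix $\mu'\in\mathcal N$. Changing whether $c\in T$ changes $\Phi(T,\mu')$ by at most $u_c$. The Efron–Stein inequality and (5) give

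$$\operatorname{Var}\Phi(T,\mu')\le\sum_{c\in L'}p_c(1-p_c)u_c^2\le UW.$$

By Lemma 1, Chebyshev's inequality and (4),

$$\Pr\big[\Phi(T,\mu')<(\gamma_K-\varepsilon)W\big]\le\frac U{\varepsilon^2W}\le\frac\varepsilon Q.$$

With probability at least $1-\varepsilon$, this event occurs for no $\mu'\in\mathcal N$. In that case $H(T)\ge(\gamma_K-2\varepsilon)W$, whether or not $T$ is deficient. ∎

**Proof of Lemma 3.** We extend $(1-\varepsilon)P$ by a flow. Provider $c\in S$ demands $(\nu_c-(1-\varepsilon)\ell_c(P))^+$. Type $j$ can supply $d_j(K-(1-\varepsilon)P_j(S))$. The edge from $j$ to $c$ has capacity $d_j(1-(1-\varepsilon)P_{jc})$.

By the max-flow min-cut theorem, all demands can be met if every set $R$ of providers with positive demand satisfies

$$\nu(R)\le\sum_jd_j\min\big\{|R|,\ K-(1-\varepsilon)P_j(S\setminus R)\big\}.\tag{11}$$

Here we have added $(1-\varepsilon)\sum_{c\in R}\ell_c(P)$ to both sides of the cut condition.

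If $|R|\ge K$, the right side of (11) is at least $K-\sum_{c\in S\setminus R}\ell_c(P)$. This is at least $\nu(R)$ by hypothesis.

If $|R|<K$, both terms of the minimum are at least $\varepsilon|R|+(1-\varepsilon)P_j(R)$. The right side is then at least $\sum_{c\in R}(\varepsilon+(1-\varepsilon)\ell_c(P))$. Each summand is at least $\max\{\varepsilon,\ell_c(P)\}\ge\nu_c$.

So (11) holds. The extended matching is feasible for (1) and dominates $(1-\varepsilon)P$ entrywise. ∎

#### A.2.4 From Bounded to Arbitrary Slates

Let $K\ge4\varepsilon^{-6}$. Maximize $V(x)$ over matchings $x$ and vectors $y$ with $x_{jc}\le y_c\le1$ and $\ell_c(x)\ge\nu_cy_c$. The optimum $W$ is at least $\mathrm{OPT}$. Include each provider in $S$ independently with probability $(1-\varepsilon)y_c$. Return the solution of (1), or a single provider if (1) is infeasible.

For the analysis, put $z_{jc}=x_{jc}/y_c$ when $y_c>0$, and set

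$$Z_j=z_j(S),\qquad E_j=\big(Z_j-(1-\varepsilon)K\big)^+,\qquad\bar E=\sum_jd_jE_j.$$

The variable $Z_j$ has mean at most $(1-\varepsilon)K$ and variance at most $K$. Forcing $c$ into $S$ raises it by at most $1$. Hence, for $y_c>0$,

$$\mathbb E[E_j\mid c\in S]\le\sqrt K+1\le\varepsilon^3K.$$

By Markov's inequality, conditionally on $c\in S$, the events $Z_j\le K$ and $\bar E\le\varepsilon^2K$ hold together with probability at least $1-2\varepsilon$.

Suppose that $\bar E\le\varepsilon^2K$. Let $\lambda_j=1$ if $Z_j>K$ and $\lambda_j=\varepsilon$ otherwise. For $c\in S$ define

$$\bar z_c=\frac{\sum_jd_j\lambda_jz_{jc}}{\sum_jd_j\lambda_j},\qquad x'_{jc}=(1-\lambda_j)z_{jc}+\lambda_j\bar z_c.$$

The entries of $x'$ lie in $[0,1]$, and $\ell_c(x')=\ell_c(x)/y_c\ge\nu_c$. Moreover,

$$\lambda_j(Z_j-K)=\varepsilon(Z_j-K)+(1-\varepsilon)(Z_j-K)^+\le E_j-\varepsilon^2K.$$

Averaging over $j$ gives $\sum_{c\in S}\bar z_c\le K$, so every row of $x'$ sums to at most $K$. Thus $x'$ is feasible for (1), and $x'_{jc}\ge(1-\varepsilon)z_{jc}$ whenever $Z_j\le K$. The expected welfare is therefore at least

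$$(1-\varepsilon)^2(1-2\varepsilon)W\ge(1-4\varepsilon)\,\mathrm{OPT}.$$

This completes the proof of Theorem 2. ∎

### A.3 Multi-coverage and Theorem 3

In $K$-multi-coverage we are given sets $X_1,\dots,X_m\subseteq[n]$ and an integer $k\le m$. The goal is to choose $S\subseteq[m]$ of size $k$ maximizing

$$\operatorname{cov}(S)=\sum_{j\in[n]}\min\big\{K,\ |\{c\in S:j\in X_c\}|\big\}.$$

For every fixed $K$ and $\varepsilon>0$, it is NP-hard to approximate this problem within $\gamma_K+\varepsilon$ (Barman et al., 2021, Theorem 4 of the arXiv version, with $\varphi(i)=\min\{i,K\}$). We may assume $k>K$, since otherwise enumeration solves the instance.

Create $nk$ users of volume $1/(nk)$, and one provider of threshold $K/k$ for each set. A user $j\le n$ has reward $1$ for $c$ if $j\in X_c$. All other rewards are $0$.

The total load of a matching is at most $K$. So any viable set $S$ has $|S|\le k$, and its welfare is at most $\operatorname{cov}(S)/(nk)$. Enlarging $S$ to size $k$ does not decrease its coverage.

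Conversely, let $|S|=k$. Give each of the first $n$ users her $K$ best providers in $S$. This yields welfare $\operatorname{cov}(S)/(nk)$, and loads $\ell_c\le1/k$ that sum to $K/k$. Give every other user the row

$$x_{jc}=\frac{K/k-\ell_c}{1-1/k}\qquad(c\in S).$$

Its entries lie in $[0,K/(k-1)]\subseteq[0,1]$ and sum to $K$. Every provider in $S$ now has load exactly $K/k$, so the matching is viable.

The two optima therefore agree up to the factor $nk$, and any viable matching yields a multi-coverage solution with at least the same approximation ratio. ∎
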